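\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\begin{center}
{\Large\textbf{An Unbiased Particle Filter with Optimal Parallel Complexity}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Independent copies of an unbiased filter can be run on separate processors and averaged. One then waits for the slowest copy, so the speed is set by the tail of the cost. We determine how light this tail can be for partially observed diffusions that need not be elliptic. Suppose that the drift, the likelihood and the test function have $r$ bounded derivatives and that the diffusion coefficient has $r+1$. For each $\tau<r(r+1)$ we construct an unbiased, finite variance, recursive estimator whose number of model evaluations has a finite moment of order $\tau$. In dimension three or more, no estimator achieves this uniformly over the class for any $\tau>r(r+1)$. It follows that the best parallel time for a mean square error of $\epsilon^2$, measured in evaluations, is $\epsilon^{-2/(r(r+1))+o(1)}$, even if bias is allowed. The construction is an antithetic method of arbitrary order. Its optimal version draws iterated It\^o integrals. A second version needs no L\'evy areas and reaches every $\tau<r$, whereas the antithetic Milstein method stops at two.
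\end{abstract}

\section{Introduction}

The hidden signal in this article is the solution of
\begin{equation}\label{eq:sde}
dX_t=\alpha(X_t)dt+\beta(X_t)dW_t,\qquad X_0=x_0\in\R^d,
\end{equation}
where $W$ is a Brownian motion in $\R^d$. The matrix $\beta$ may be singular, as it is in tracking models where noise enters the velocity but not the position. A noisy measurement arrives at each integer time, and the task is to update the conditional law of the current state, which is called the filter.

In practice \eqref{eq:sde} is discretized in time, and this biases the filter. Jasra, Law and Yu \cite{jly} removed the bias by applying the randomization of \cite{mcl,rhee} to the multilevel particle filter \cite{mlpf}. Our starting point is the work of Jasra, Maama and Ombao \cite{jmo}, who combined that construction with the antithetic Milstein method \cite{gs,amlpf}. The main argument for such estimators is that they are embarrassingly parallel. One runs $M=\mathcal{O}(\epsilon^{-2})$ copies without communication, and their average has mean square error (MSE) $\epsilon^2$. The answer is available when the last copy finishes; see \cite{gh}. If the cost $\mathsf{C}$ of one copy has a finite moment of order $\tau\ge1$, the expected wait is
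\begin{equation}\label{eq:wait}
\E\Big[\max_{i\le M}\mathsf{C}_i\Big]\le\big(M\,\E[\mathsf{C}^\tau]\big)^{1/\tau}=\mathcal{O}(\epsilon^{-2/\tau}).
\end{equation}
Call the supremum of the orders of the finite moments of $\mathsf{C}$ its \emph{tail index}. The estimators of \cite{jly,jmo} have infinite expected cost, so their index is at most one. Even a finite expected cost only gives $\tau=1$ in \eqref{eq:wait}. We ask how large the index can be.

Two lines of work bear on this question. For uniformly elliptic signals there are parametrix estimators \cite{bk} and, recently, exact samplers of finite expected cost \cite{bjl}. Both rely on a nondegenerate Gaussian approximation of the transition density. Without ellipticity one randomizes a discretization. A scheme of strong order $m/2$ then gives index $m$ \cite{rhee}, and the antithetic schemes that avoid L\'evy areas \cite{gs,ijmb} give index two. We know of no previous bound on how large the index can be for diffusions.

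Let $r\ge1$ be the number of bounded derivatives of the drift, the likelihood and the test function, and let $\beta$ have one more. This article makes the following contributions.
\begin{enumerate}
\item An antithetic method that multiplies the variance decay rate of a strong scheme by $r$, up to an arbitrarily small loss.
\item An unbiased, finite variance particle filter whose cost has a finite moment of any prescribed order below $r(r+1)$. A version without L\'evy areas reaches any order below $r$.
\item A proof that, for $d\ge3$, no method exceeds the index $r(r+1)$ uniformly over the class.
\item The optimal parallel time $\epsilon^{-2/(r(r+1))+o(1)}$ among averages of polynomially many independent runs, biased or not.
\end{enumerate}
For $r=2$ the optimal index is six and the parallel time is about $\epsilon^{-1/3}$. The optimality statements count evaluations of the model. They also hold for the total number of operations if a draw of iterated It\^o integrals is counted as one operation. The version without L\'evy areas needs no such convention. As in \cite{jly,jmo}, the variance bounds depend on the observation time. The article is theoretical and contains no simulations.

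Several ingredients have precedents. Random quadrature is known to gain half an order for differential equations \cite{hm,kw}. Randomly refined grids give biased schemes of high weak order for very smooth models \cite{ab}. Sums of dyadic defects are the device of the sewing lemma \cite{le}. Our cancellation uses the polar form of a polynomial \cite{ram} and is a relative of the generalized jackknife \cite{sgo}; its lowest order case is the splitting of \cite{bg}. Finally, a link between smoothness and the tail of the running time is known for Bernoulli factories \cite{hnp}, where the index is linear in the smoothness.

Section \ref{sec:model} describes the model and two discretizations, and Section \ref{sec:review} recalls the methods on which we build. Section \ref{sec:method} contains the estimator and the theorems. The technical lemmas and the proof of the lower bound are in the appendix.

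\section{Model and Discretization}\label{sec:model}

\subsection{State-Space Model}

The data $y_1,y_2,\dots$ are fixed, and $g_k(x)$ is the likelihood of $y_k$ when $X_k=x$. The unnormalized filter and the filter are
$$
\gamma_k(\varphi)=\E\Big[\varphi(X_k)\prod_{j=1}^kg_j(X_j)\Big],\qquad\pi_k(\varphi)=\frac{\gamma_k(\varphi)}{\gamma_k(1)}.
$$
We write $\mathcal{C}_b^r$ for the functions whose derivatives of orders $0,\dots,r$ are continuous and bounded. The norm $|f|_r$ is the largest supremum norm of these derivatives, over all components of $f$. An integer $r\ge1$ is fixed throughout.

\subsection{Time Discretization}

Let $\Delta_j=2^{-j}$ and let $\cD_j$ be the set of intervals $[i\Delta_j,(i+1)\Delta_j)$, $i\in\N_0$. A dyadic interval $I$ has left half $I^-$, right half $I^+$ and Brownian increment $Z_I$. A scheme assigns to each $I$ a random map $T_I:\R^d\to\R^d$ that depends on the increments of $W$ within $I$. Its \emph{defect} is
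$$
D_I=T_{I^+}\circ T_{I^-}-T_I.
$$
We use two schemes, each with a parameter $m$ such that $D_I$ has size $|I|^{(m+1)/2}$.

\medskip\noindent\textbf{Scheme M} ($m=1$). This is the truncated Milstein scheme. With $\beta_i$ the $i$th column of $\beta$ and $H_{ij}=\frac12(\beta_j\cdot\nabla)\beta_i$,
$$
T_I(x)=x+\alpha(x)|I|+\beta(x)Z_I+\sum_{i,j=1}^dH_{ij}(x)\big(Z_{I,i}Z_{I,j}-|I|\mathbb{I}_{\{i=j\}}\big).
$$

\noindent\textbf{Scheme T} ($m=r+1$). This is an It\^o--Taylor scheme for interpolated coefficients. Fix a smooth $\psi\ge0$ with compact support in $(-1,1)^d$ whose integer translates sum to one. For $\sigma\in(0,1]$ set
$$
\cS_\sigma f(x)=\sum_{c\in\mathbb{Z}^d}\psi(x/\sigma-c)\,\Pi_{\sigma,c}f(x),
$$
where $\Pi_{\sigma,c}f$ is the polynomial of degree at most $r$ in each variable that agrees with $f$ on $\sigma(c+\{0,\dots,r\}^d)$. Any derivative of $\cS_\sigma f$ at a point requires a bounded number of values of $f$.

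For a word $\kappa=(\kappa_1,\dots,\kappa_n)$ in the letters $0,\dots,d$, let $\|\kappa\|$ be $n$ plus the number of zeros. With $W^0_t=t$, let $\mathcal{I}_\kappa(I)$ be the It\^o integral of $dW^{\kappa_1}_{t_1}\cdots dW^{\kappa_n}_{t_n}$ over $t_1<\dots<t_n$ in $I$. For $\rho\in(0,1]$ put $\bar\alpha=\cS_\rho\alpha$, $\bar\beta=\cS_\rho\beta$ and
$$
\mathcal{L}_0=\bar\alpha\cdot\nabla+\tfrac12\bar\beta\bar\beta^\top:\nabla^2,\qquad\mathcal{L}_i=\bar\beta_i\cdot\nabla,\qquad f^\rho_\kappa=\mathcal{L}_{\kappa_1}\cdots\mathcal{L}_{\kappa_n}\id.
$$
The scheme is
$$
T_I(x)=x+\sum_{1\le\|\kappa\|\le r+1}f_\kappa^{\rho}(x)\,\mathcal{I}_\kappa(I),\qquad\rho=|I|^{1/2}.
$$

\emph{Cost} means the number of evaluations of $\alpha,\beta,\nabla\beta,g_k,\varphi$, of arithmetic operations, and of uniform or Gaussian draws. For Scheme T we also charge one unit for a derivative of $\psi$ and one unit for a draw of $(\mathcal{I}_\kappa([0,1)))_{\|\kappa\|\le r+1}$. Neither of these involves the model.

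\section{Review of Existing Methods}\label{sec:review}

Suppose that $\Xi_0,\Xi_1,\dots$ are random variables whose means sum to the quantity of interest. Suppose also that, for some $\zeta>0$,
\begin{equation}\label{eq:goal}
\E[\Xi_l^2]\le C\Delta_l^\zeta,\qquad\text{and the cost of $\Xi_l$ is at most }C(l+1)\Delta_l^{-1}.
\end{equation}
Given $0<\tau<\zeta$, draw $L$ from $\PP_L(l)\propto\Delta_l^{(\tau+\zeta)/2}$. The single-term estimator $\Xi_L/\PP_L(L)$ of \cite{rhee} is unbiased, has finite variance and has a cost with a finite moment of order $\tau$, because
\begin{equation}\label{eq:sums}
\sum_l\frac{\Delta_l^\zeta}{\PP_L(l)}<\infty,\qquad\sum_l\PP_L(l)\,(l+1)^\tau\Delta_l^{-\tau}<\infty.
\end{equation}
Thus a large index requires a large $\zeta$.

The method of \cite{gs} obtains $\zeta=2$ from Scheme M. It averages a fine path with the path in which the increments on $I^-$ and $I^+$ are exchanged. This cancels the part of the error that is linear in the omitted L\'evy areas, but not the quadratic part, however smooth the model is.

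In a particle filter, coupling the resampling indices of different levels lowers the rate \cite{mlpf,bdj}. The delta particle filter \cite{cfjlv} avoids this loss by resampling the coupled paths together and correcting with weights. We use the same device.

\section{Unbiased Particle Filter}\label{sec:method}

\subsection{Overarching Approach}

We shall achieve \eqref{eq:goal} for any $\zeta<rm$. A very fine discretization is a coarse one corrected by the defects of all the intervals in between. We keep only the defects of the intervals that contain certain random times, and we reweight them. With $\Delta_l^{-1}$ random times per unit interval, this produces an error of size about $\Delta_l^{m/2}$.

The reweighting is unbiased \emph{conditionally on the Brownian path}. An antithetic combination can therefore cancel every polynomial in the weights, up to a degree of our choice. What remains is the error of approximating a $\mathcal{C}_b^r$ function by a polynomial on a ball of radius about $\Delta_l^{m/2}$. That error is about $\Delta_l^{rm/2}$.

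Given $0<\tau<rm$, choose $\zeta\in(\tau,rm)$, then $\theta\in(m-1,m)$, and then $K\in\N$, so that
\begin{equation}\label{eq:par}
r\theta-(m-\theta)>\zeta,\qquad(K+1)(m-\theta)>\zeta.
\end{equation}
Set $q_l=(r+2)l$ for Scheme M and $q_l=\lceil\theta l\rceil$ for Scheme T. In both cases $q_0=0$, $q_l\ge l$ and $q_{l+1}-q_l\le r+2$.

\subsection{Subsampling the Defects}

Let $\nu$ be a measure on the time axis and let $q\in\N_0$ be a depth. Algorithm \ref{alg:flow} defines random maps $F_I^{\nu,q}$. Put $X_0^{\nu,q}=x_0$, $X_k^{\nu,q}=F^{\nu,q}_{[k-1,k)}(X^{\nu,q}_{k-1})$ and, with $k$ and $\varphi$ suppressed from the notation,
$$
\Psi^q(\nu)=\varphi(X_k^{\nu,q})\prod_{j=1}^kg_j(X_j^{\nu,q}).
$$

\begin{algorithm}[ht]
\begin{enumerate}
\item If $|I|=\Delta_q$ or $\nu(I)=0$, return $T_I(x)$.
\item Otherwise return
$\displaystyle F^{\nu,q}_{I^+}\big(F^{\nu,q}_{I^-}(x)\big)+\Big(\frac{\nu(I)}{|I|}-1\Big)D_I(x).$
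\end{enumerate}
\caption{Computation of $F_I^{\nu,q}(x)$ for a dyadic interval with $\Delta_q\le|I|\le1$.}\label{alg:flow}
\end{algorithm}

If $\nu(I)=0$ and $|I|>\Delta_q$, the formula in Step 2 also equals $T_I(x)$. So stopping early saves work without changing the result.

When $\nu$ is Lebesgue measure, we recover the ordinary scheme with step $\Delta_q$. When $\nu$ consists of $n$ atoms per unit time, at most $nq$ intervals are subdivided and the cost per unit time is $\mathcal{O}(1+nq)$. The Brownian data are drawn independently on the intervals that are not subdivided. They are then passed upwards by addition, or by the relation $\mathcal{I}_\kappa(I)=\sum_{\kappa=\kappa'\kappa''}\mathcal{I}_{\kappa'}(I^-)\mathcal{I}_{\kappa''}(I^+)$, where $\mathcal{I}_\emptyset=1$. If several measures share one Brownian path, this is done on the union of their subdivisions.

A \emph{rule of level $l$} is a random measure $\nu=\Delta_l\sum_{J\in\cD_l}\delta_{U_J}$, where the $U_J$ are uniform on $J$, independent of each other and of $W$. A rule $\nu$ of level $l+1$ has two atoms in each $J\in\cD_l$. Using an independent fair coin for each $J$, give one atom to $\nu^+$ and the other to $\nu^-$, with their masses doubled. Then $\nu^+$ and $\nu^-$ are rules of level $l$, and
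$$
\nu=\tfrac12(\nu^++\nu^-).
$$

\subsection{Antithetic Estimators of Arbitrary Order}

For a function $\Phi$ on a convex set, define
$$
\sB\Phi(z_1,\dots,z_K)=\sum_{\emptyset\ne A\subseteq\{1,\dots,K\}}\frac{(-1)^{K-|A|}|A|^K}{K!}\,\Phi\Big(\frac1{|A|}\sum_{i\in A}z_i\Big).
$$
Suppose that $\Phi$ is a polynomial of degree at most $K$. Then this is the polarization formula for the homogeneous polynomial $t^K\Phi(z/t)$, evaluated at the points $(1,z_i)$. Hence $\sB1=1$, and $\sB\Phi$ is affine in each argument. In particular, if $z_i=\frac12(z_i^++z_i^-)$, then
\begin{equation}\label{eq:cancel}
\sB\Phi(z_1,\dots,z_K)-2^{-K}\sum_{s\in\{+,-\}^K}\sB\Phi(z_1^{s_1},\dots,z_K^{s_K})=0.
\end{equation}

Let $\mu(l,q)=\E[\sB\Psi^q(\nu_1,\dots,\nu_K)]$, where the $\nu_i$ are independent rules of level $l$ and all terms use the same Brownian path. We need two kinds of increment.

The first raises the level. With independent rules $\nu_i$ of level $l+1$, set
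$$
\Xi^{\mathrm{lev}}_{l,q}=\sB\Psi^q(\nu_1,\dots,\nu_K)-2^{-K}\sum_{s}\sB\Psi^q(\nu_1^{s_1},\dots,\nu_K^{s_K}).
$$
Its mean is $\mu(l+1,q)-\mu(l,q)$.

The second raises the depth. With independent rules $\nu_i$ of level $l$, set
$$
\Xi^{\mathrm{dep}}_{l,q}=2^{-K}\sum_s\sB\Psi^{q+1}(\nu_1,\dots,\nu_K;W^s)-\sB\Psi^q(\nu_1,\dots,\nu_K;W),
$$
where the last argument shows the driving noise. For Scheme T, $W^s=W$. For Scheme M, $W^s$ is obtained by exchanging $Z_{I^-}$ and $Z_{I^+}$ on each $I\in\cD_q$ that contains an atom of some $\nu_i$ with $s_i=-$. Given the rules, this exchange preserves the law of the increments. The mean is therefore $\mu(l,q+1)-\mu(l,q)$.

Finally, let $\Xi_0=\Psi^0$, which does not depend on $\nu$, and, with independent summands, let
\begin{equation}\label{eq:xi}
\Xi_{l+1}=\sum_{q=q_l}^{q_{l+1}-1}\Xi^{\mathrm{dep}}_{l,q}+\Xi^{\mathrm{lev}}_{l,q_{l+1}}.
\end{equation}
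The means telescope: $\sum_{j=0}^l\E[\Xi_j]=\mu(l,q_l)$.

\subsection{The Particle Filter}

The variable $\Xi_l$ has the form $\sum_{b=1}^{n}c_b\,\varphi(X_k^b)\prod_{j\le k}g_j(X^b_j)$. The constants $c_b$ do not depend on $k$, and $n$ and $\sum_b|c_b|$ are bounded in $l$. The cluster $U_k=(X_k^1,\dots,X_k^n)$ is a Markov chain, and one transition costs $\mathcal{O}((l+1)\Delta_l^{-1})$. Algorithm \ref{alg:pf} is a particle filter for this chain. The number of particles $N\ge1$ and the floor $\underline g>0$ are fixed by the user.

\begin{algorithm}[ht]
\begin{enumerate}
\item Initialization: for $i\le N$ set $U_0^i=(x_0,\dots,x_0)$ and $w^{i,b}=c_b$. Set $k=1$.
\item Sampling: move each cluster independently to $U_k^i$ and multiply $w^{i,b}$ by $g_k(X_k^{i,b})$. Report
$$\Xi^N_{l,k}(\varphi)=\frac1N\sum_{i=1}^N\sum_{b=1}^nw^{i,b}\varphi(X_k^{i,b}).$$
\item Resampling: draw $N$ clusters independently, with probabilities $p^i\propto\max\{g_k(X_k^{i,1}),\underline g\}$. An offspring of cluster $i$ receives the weights $w^{i,b}/(Np^i)$. Increase $k$ by one and return to Step 2.
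\end{enumerate}
\caption{Particle filter for the increment at level $l$.}\label{alg:pf}
\end{algorithm}

Algorithm \ref{alg:main} randomizes the level and then divides by the normalizing constant. The division uses a randomly truncated series, as in \cite{lyne}. We take decreasing step sizes in that series, so that no bound on $\gamma_k(1)$ has to be known and one randomization serves for all $k$.

\begin{algorithm}[ht]
\begin{enumerate}
\item Draw $P$ from $\PP_P(p)\propto p^{-\tau-3}$, $p\in\N$. Draw $L_0,\dots,L_{P-1}$ independently from $\PP_L(l)\propto\Delta_l^{(\tau+\zeta)/2}$, $l\in\N_0$.
\item Run Algorithm \ref{alg:pf} independently at each level $L_i$, and put $\widehat\gamma_k^i=\Xi^N_{L_i,k}/\PP_L(L_i)$.
\item At each time $k$ report
\begin{equation}\label{eq:est}
\widehat{\pi_k(\varphi)}=\frac{\widehat\gamma^0_k(\varphi)}{\sqrt P\;\PP_P(P)}\prod_{i=1}^{P-1}\Big(1-\frac{\widehat\gamma_k^i(1)}{\sqrt i}\Big).
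\end{equation}
\end{enumerate}
\caption{One copy of the unbiased filter.}\label{alg:main}
\end{algorithm}

\subsection{Mathematical Results}

Assumptions (A1--2) are stated in the appendix. They ask that $\alpha,g_k\in\mathcal{C}_b^r$, that $\beta\in\mathcal{C}_b^{r+1}$ and that the filter exists. They include neither ellipticity nor a lower bound on the likelihood.

\begin{theorem}\label{thm:upper}
Assume (A1--2). Let $0<\tau<r$ for Scheme M, or $0<\tau<r(r+1)$ for Scheme T.
\begin{enumerate}
\item For every $k\in\N$ and $\varphi\in\mathcal{C}_b^r$, \eqref{eq:est} is an unbiased estimator of $\pi_k(\varphi)$ with a finite second moment. The bound on this moment depends on the model only through upper bounds on $|\alpha|_r,|\beta|_{r+1},|\varphi|_r,|g_1|_r,\dots,|g_k|_r$ and a lower bound on $\gamma_k(1)$.
\item The cost of every time step is bounded by one random variable $\mathsf{C}$, whose law does not depend on the model, and $\E[\mathsf{C}^\tau]<\infty$.
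\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lem:levels} shows that $\E[\Xi_l^2]\le C\Delta_l^\zeta$ and $\sum_l\E[\Xi_l]=\gamma_k(\varphi)$. We first transfer this to Algorithm \ref{alg:pf}. At Step 2 of time $k$, let $U^i_{1:k}$ be the ancestral line of particle $i$. Let $\varpi^i$ be the product of the factors $1/(Np^{j})$ collected along this line. A particle of probability $p^j$ has $Np^j$ offspring on average. So, by induction on $k$,
$$
\E\Big[\frac1N\sum_i\varpi^if(U^i_{1:k})\Big]=\E[f(U_{1:k})]
$$
for every bounded measurable $f$. Regard $\Xi_l$ as a function of the path. Then $\Xi^N_{l,k}(\varphi)=N^{-1}\sum_i\varpi^i\,\Xi_l(U^i_{1:k})$, and the floor $\underline g$ gives $\varpi^i\le C$. Taking $f=\Xi_l$, and then $f=\Xi_l^2$ with Jensen's inequality, gives
$$
\E[\Xi^N_{l,k}(\varphi)]=\E[\Xi_l],\qquad\E[\Xi^N_{l,k}(\varphi)^2]\le C\,\E[\Xi_l^2].
$$
By \eqref{eq:sums}, $\widehat\gamma^i_k(\varphi)$ is unbiased for $\gamma_k(\varphi)$ and is square integrable.

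Put $z=\gamma_k(1)>0$ and $v=\E[\widehat\gamma^i_k(1)^2]$. Then
$$
\prod_{i=1}^{p-1}\E\Big[\Big(1-\frac{\widehat\gamma^i_k(1)}{\sqrt i}\Big)^2\Big]=\prod_{i=1}^{p-1}\Big(1-\frac{2z}{\sqrt i}+\frac vi\Big)\le e^{-4z(\sqrt p-1)+v(1+\log p)}.
$$
This is summable against any power of $p$, so \eqref{eq:est} has a finite second moment, with the stated dependence on the model. Its mean is $\gamma_k(\varphi)$ times
$$
\sum_{p\ge1}\frac1{\sqrt p}\prod_{i<p}\Big(1-\frac z{\sqrt i}\Big)=\lim_{p\to\infty}\frac1z\Big\{1-\prod_{i\le p}\Big(1-\frac z{\sqrt i}\Big)\Big\}=\frac1z.
$$
For the second claim take $\mathsf{C}=CN\sum_{i<P}(L_i+1)2^{L_i}$, with $C$ depending on $N$. Then $\E[\mathsf{C}^\tau]$ is at most a constant times $\E[P^{\tau+1}]\,\E[(L_0+1)^\tau2^{\tau L_0}]$, which is finite by \eqref{eq:sums}.
\end{proof}

For the converse, let $\mathcal{M}_{r,k}$ be the class of problems with $x_0=0$ and
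$$
|\alpha|_r,\ |\beta|_{r+1},\ |\varphi|_r,\ |g_j|_r\le1,\qquad g_j\ge\tfrac12\qquad(j\le k).
$$
A \emph{method} first draws a seed from an arbitrary fixed law. It then evaluates $\alpha,\beta,g_j,\varphi$ or their derivatives at points chosen measurably from the seed and the earlier answers. It stops almost surely, after $\mathsf{Q}$ evaluations, and returns a number $\mathsf{Z}$. All other computation is free. With suprema over $\mathcal{M}_{r,k}$, put
$$
\mathsf{b}=\sup|\E[\mathsf{Z}]-\pi_k(\varphi)|,\qquad\mathsf{V}=\sup\E[\mathsf{Z}^2],\qquad\mathsf{p}_n=\sup\PP(\mathsf{Q}>n).
$$

\begin{theorem}\label{thm:lower}
Let $d\ge3$ and $r,k\in\N$. There exist $c>0$ and $n_0$ such that every method with $\mathsf{V}<\infty$ satisfies, for all $n\ge n_0$,
$$
\mathsf{b}+\sqrt{\mathsf{V}}\Big(\sqrt{\mathsf{p}_n}+e^{-(\log n)^2/10}\Big)\ \ge\ c\,n^{-r(r+1)/2}(\log n)^{-r(3r+4)/2}.
$$
\end{theorem}

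The proof is in Appendix \ref{app:lower}. To state the consequence for parallel computing, fix $A>2$. Consider all methods, and all integers $M\in[\epsilon^{-2},\epsilon^{-A}]$, for which the average of $M$ independent runs has MSE at most $\epsilon^2$ throughout $\mathcal{M}_{r,k}$. The method may be biased and may depend on $\epsilon$. Let $\mathcal{T}(\epsilon)$ be the infimum, over these choices, of $\sup_{\mathcal{M}_{r,k}}\E[\max_{i\le M}\mathsf{Q}_i]$.

\begin{cor}\label{cor:main}
Let $d\ge3$ and $r,k\in\N$.
\begin{enumerate}
\item The supremum of the $\tau$ for which some method has $\mathsf{b}=0$, $\mathsf{V}<\infty$ and $\sup\E[\mathsf{Q}^\tau]<\infty$ is $r(r+1)$.
\item As $\epsilon\to0$, $\mathcal{T}(\epsilon)=\epsilon^{-2/(r(r+1))+o(1)}$.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem \ref{thm:upper} for Scheme T provides every $\tau<r(r+1)$. By \eqref{eq:wait}, it also gives the upper bound on $\mathcal{T}$. Conversely, if $\sup\E[\mathsf{Q}^\tau]<\infty$ then $\mathsf{p}_n\le Cn^{-\tau}$. When $\mathsf{b}=0$ and $\tau>r(r+1)$, this contradicts Theorem \ref{thm:lower}.

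A method that enters the definition of $\mathcal{T}(\epsilon)$ has $\mathsf{b}\le\epsilon$ and $\mathsf{V}\le M\epsilon^2+4\le5M\epsilon^2$. Fix $\tau>r(r+1)$, apply Theorem \ref{thm:lower} with $n=\lfloor\epsilon^{-2/\tau}\rfloor$, and divide by $\epsilon$. The right side tends to infinity. The exponential term tends to zero, because $M\le\epsilon^{-A}$. Hence $M\mathsf{p}_n>1$ once $\epsilon$ is below a threshold that does not depend on the method. For some problem in the class, therefore, $\max_i\mathsf{Q}_i>n$ with probability at least $1-e^{-1}$.
\end{proof}

Three consequences are worth noting. First, unbiasedness costs nothing in the exponent of the parallel time, and for $\tau\ge1$ the total expected work of our estimator is $\mathcal{O}(\epsilon^{-2})$ per time step. Second, if the model has bounded derivatives of all orders, Scheme M gives parallel time $\mathcal{O}(\epsilon^{-\delta})$ for any $\delta>0$, using only Gaussian and uniform draws. Third, $\sB\Psi^{q_l}(\nu_1,\dots,\nu_K)$ is bounded, has deterministic cost $\mathcal{O}(l2^l)$ and has bias $\mathcal{O}(\Delta_l^{\zeta/2})$ for $\gamma_k(\varphi)$. With $g_j\equiv1$, Scheme T thus approximates $\E[\varphi(X_k)]$ with any weak order below $r(r+1)/2$. The proof of Theorem \ref{thm:lower} uses $g_j\equiv1$, so no estimator of bounded variance has a higher order on this class.

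The results have limits. The constants grow with $k$, and they grow quickly with $K$. The lower bound uses a degenerate signal, so it does not apply to uniformly elliptic classes. We do not determine the optimal index for $d\le2$, nor the optimal index of the total operation count when iterated integrals cannot be drawn.

\appendix
\section{Proofs}

\subsection{Some Notations}

The assumptions are the following.
\begin{itemize}
\item[\textbf{(A1)}] $\alpha\in\mathcal{C}_b^r$ and $\beta\in\mathcal{C}_b^{r+1}$.
\item[\textbf{(A2)}] For each $k\in\N$, $g_k\in\mathcal{C}_b^r$, $g_k\ge0$ and $\gamma_k(1)>0$.
\end{itemize}
They are in force throughout Section \ref{app:tech}, where $k$ and $\varphi\in\mathcal{C}_b^r$ are fixed.

We write $\|\cdot\|_p$ for the $\mathbb{L}_p$ norm, with $2\le p<\infty$ arbitrary. For a random function $f$, the quantities $\|f\|_p$ and $|\E f|$ include a supremum over the argument, taken outside the expectation. If $f$ is independent of $(Y,V)$, then conditioning gives $\|f(Y)V\|_p\le\|f\|_p\|V\|_p$; we use this without comment.

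Multi-indices are denoted by $a$ and $b$. A constant $C$ may depend on $d,r,k,p$, the parameters in \eqref{eq:par}, the order of a derivative and the norms of the model. It never depends on $l$, $q$, $\sigma$ or an interval.

\subsection{Technical Results}\label{app:tech}

\begin{lem}\label{lem:smooth}
Let $1\le n\le r+1$. Let $f$ be a random function of class $\mathcal{C}^n$ with $\|\partial^af\|_p\le B$ for $|a|\le n$. Then
$$
\|\partial^a\cS_\sigma f\|_p\le CB\sigma^{-(|a|-n)^+}\ \text{ for all }a,\qquad\|\partial^a(\cS_\sigma f-f)\|_p\le CB\sigma^{n-|a|}\ \text{ for }|a|\le n.
$$
\end{lem}

\begin{proof}
Fix $x$ and let $Q$ be the Taylor polynomial of $f$ at $x$ of degree $n-1$. Then $\cS_\sigma Q=Q$. The quantity $\partial^a\cS_\sigma(f-Q)(x)$ is a combination of boundedly many values of $f-Q$ at points within $C\sigma$ of $x$, with coefficients at most $C\sigma^{-|a|}$. Its norm is therefore at most $CB\sigma^{n-|a|}$. Finally, $\partial^aQ(x)$ equals $\partial^af(x)$ if $|a|<n$ and vanishes otherwise.
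\end{proof}

For Scheme M, write $Z^\pm=Z_{I^\pm}$ and define
$$
O_I=\sum_{i,j}H_{ij}\,(Z_i^+Z_j^--Z_i^-Z_j^+).
$$
Let $D_I'$ be the defect computed with $Z^-$ and $Z^+$ exchanged. This exchange reverses the sign of $O_I$, which is the observation behind \cite{gs}.

\begin{lem}\label{lem:step}
Let $I$ be a dyadic interval and let $\rho=|I|^{1/2}\le1$.
\begin{enumerate}
\item For Scheme M, $\|\partial^aD_I\|_p+\|\partial^aO_I\|_p\le C\rho^2$ when $|a|\le r$, and $\|D_I-O_I\|_p+\|D'_I+O_I\|_p\le C\rho^3$.
\item For Scheme T, $\|\partial^aD_I\|_p\le C\rho^{r+2-|a|}$ for all $a$. For $|a|\ge1$,
$$\|\partial^a(T_I-\id)\|_p\le C\rho^{2-|a|},\qquad|\E\,\partial^a(T_I-\id)|\le C\rho^{3-|a|}.$$
\item For both schemes, $\Psi^q(\mathrm{Leb})\to\varphi(X_k)\prod_{j\le k}g_j(X_j)$ in $\mathbb{L}_2$ as $q\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Part 1.} With $x'=T_{I^-}(x)$,
\begin{align*}
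D_I(x)={}&\tfrac12\{\alpha(x')-\alpha(x)\}|I|+\{\beta(x')-\beta(x)\}Z^+\\
&+\sum_{i,j}\{H_{ij}(x')-H_{ij}(x)\}\big(Z_i^+Z_j^+-\tfrac12|I|\mathbb{I}_{\{i=j\}}\big)-\sum_{i,j}H_{ij}(x)(Z_i^+Z_j^-+Z_i^-Z_j^+).
\end{align*}
The functions $\alpha$, $H_{ij}$ and $\nabla\beta$ belong to $\mathcal{C}_b^r$. The derivatives of $x'-x$ of orders $0,\dots,r$ are $\mathcal{O}(\rho)$ in every $\mathbb{L}_p$. Writing $\beta(x')-\beta(x)=\int_0^1\nabla\beta(x+t(x'-x))\,dt\,(x'-x)$ gives the first bound. Moreover, the first and third terms are $\mathcal{O}(\rho^3)$, and the second is $2\sum H_{ij}(x)Z_i^+Z_j^-+\mathcal{O}(\rho^3)$. This gives the bound on $D_I-O_I$, and the bound on $D_I'+O_I$ follows by symmetry.

\emph{Part 2.} Give the factor $\partial^b\cS_\rho\alpha$ degree $|b|+1$ and the factor $\partial^b\cS_\rho\beta$ degree $|b|$. By Lemma \ref{lem:smooth}, a factor of degree $n$ is at most $C\rho^{-(n-r-1)^+}$. It changes by at most $C\rho^{r+1-n}$ when $\rho$ is replaced by $\rho'=\rho/\sqrt2$. By induction on the word, $\partial^af^\rho_\kappa$ is a sum of products of such factors with total degree $\|\kappa\|+|a|-1$. Hence
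\begin{equation}\label{eq:fk}
|\partial^af_\kappa^\rho|\le C\rho^{-(\|\kappa\|+|a|-r-2)^+},\qquad|\partial^a(f_\kappa^\rho-f_\kappa^{\rho'})|\le C\rho^{r+2-\|\kappa\|-|a|}.
\end{equation}
Since $\|\mathcal{I}_\kappa(I)\|_p\le C\rho^{\|\kappa\|}$, the word $\kappa$ contributes at most $C\rho^{\min\{\|\kappa\|,\,r+2-|a|\}}$ to $\partial^a(T_I-\id)$. Let $|a|\ge1$. If $\|\kappa\|\ge2$, this contribution is at most $C\rho^{3-|a|}$. If $\|\kappa\|=1$, it is centred and at most $C\rho^{2-|a|}$. This proves the bounds on $T_I$.

For the defect, let $\chi$ be the stochastic flow of the equation with coefficients $\cS_\rho\alpha,\cS_\rho\beta$. In the variable $x/\rho$, the derivatives of positive order of these coefficients are bounded uniformly in $\rho$. The standard moment bounds for flows \cite{kun} therefore give $\|\partial^a\chi\|_p\le C\rho^{1-|a|}$ for $|a|\ge1$, over any subinterval of $I$.

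Let $J\in\{I,I^-,I^+\}$. By the It\^o--Taylor formula \cite[Theorem 5.5.1]{kp},
$$
\chi_J-\id-\sum_{1\le\|\kappa\|\le r+1}f_\kappa^\rho\,\mathcal{I}_\kappa(J)
$$
is a finite sum of iterated integrals of type $\kappa$, with $\|\kappa\|\in\{r+2,r+3\}$, whose integrands are $f_\kappa^\rho\circ\chi$. By \eqref{eq:fk}, the $a$th derivative of such an integrand has norm at most $C\rho^{r+2-\|\kappa\|-|a|}$. The integration contributes a factor $C\rho^{\|\kappa\|}$. Using also the second bound in \eqref{eq:fk} for $J=I^\pm$, we obtain
$$
T_J=\chi_J+E_J,\qquad\|\partial^aE_J\|_p\le C\rho^{r+2-|a|}.
$$
Since $\chi_I=\chi_{I^+}\circ\chi_{I^-}$,
$$
D_I=\int_0^1\nabla\chi_{I^+}(\chi_{I^-}+tE_{I^-})\,dt\;E_{I^-}+E_{I^+}\circ T_{I^-}-E_I.
$$
The maps on $I^+$ are independent of those on $I^-$. The chain rule and H\"older's inequality now give the bound on $\partial^aD_I$.

\emph{Part 3.} In both schemes, $T_I$ differs from the Euler step by a term of norm at most $C|I|$ and mean at most $C|I|^{3/2}$. The usual Gronwall argument gives mean square convergence to $X$ at integer times. The functions $\varphi$ and $g_j$ are bounded and Lipschitz, so the claim follows.
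\end{proof}

The next lemma bounds the derivatives of a recursion with delayed perturbations. We apply it twice, on two time scales.

\begin{lem}\label{lem:chain}
Let $(\mathcal{F}_i)$ be a filtration. For $0\le j\le i<n$, let $G_i$ and $R_{j,i}$ be smooth $\mathcal{F}_{i+1}$-measurable random functions of $(y,u)$, where $y\in\R^d$ and $u$ lies in a cube. Suppose that $G_i$ is independent of $\mathcal{F}_i$ and that $R_{j,i}$ is independent of $\mathcal{F}_j$. Suppose that, for every $p$ and every derivative $\partial$ of positive order in $(y,u)$,
$$
\|\partial G_i\|_p\le C\sqrt t,\qquad|\E\,\partial G_i|\le Ct,\qquad\|\partial R_{j,i}\|_p\le C\varrho_{j,i},
$$
where $nt\le C$ and $\varrho:=\sum\varrho_{j,i}\le C$. Let $Y_0=y$ and
$$Y_{i+1}=Y_i+G_i(Y_i,u)+\sum_{j\le i}R_{j,i}(Y_j,u).$$
Then, for every such $p$ and $\partial$,
$$
\|\partial(Y_n-y)\|_p\le C(\sqrt{nt}+\varrho),\qquad|\E\,\partial(Y_n-y)|\le C(nt+\varrho).
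$$
\end{lem}

\begin{proof}
We use induction on the order of $\partial$, for all $p$ at once. By the chain rule, $\partial[G_i(Y_i,u)]$ is $\nabla_yG_i(Y_i,u)\,\partial Y_i$ plus finitely many other terms. Each of these is a derivative of $G_i$ of positive order times a product, possibly empty, of derivatives of $Y_i$ of lower positive order. These products are $\mathcal{F}_i$-measurable, and they are bounded in every $\mathbb{L}_p$ by the induction hypothesis.

Put $z_i=1+\|\partial Y_i\|_p$. Then $\partial[G_i(Y_i,u)]$ has norm at most $C\sqrt t\,z_i$, and its conditional mean given $\mathcal{F}_i$ has norm at most $Ctz_i$. Likewise $\partial[R_{j,i}(Y_j,u)]$ has norm at most $C\varrho_{j,i}z_j$. The Burkholder and Minkowski inequalities give, for $n'\le n$,
$$
\|\partial(Y_{n'}-y)\|_p\le C\Big(t\sum_{i<n'}z_i^2\Big)^{1/2}+Ct\sum_{i<n'}z_i+C\sum_{j\le i<n'}\varrho_{j,i}z_j.
$$
By Cauchy--Schwarz, $z_{n'}^2\le C+C\sum_{j<n'}(t+\sum_i\varrho_{j,i})z_j^2$. The discrete Gronwall inequality gives $z_{n'}\le C$, and the display then gives the first bound. For the second, the martingale part has mean zero, so only the last two sums remain.
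\end{proof}

Now fix $l\in\N_0$ and $q\in\{q_l,\dots,q_{l+1}\}$, and put $h=\Delta_l$. The intervals of $\cD_l$ are called \emph{blocks} and those of $\cD_q$ are called \emph{cells}. Let $\cJ=\cD_l\cup\dots\cup\cD_q$. For the analysis only, we introduce a scale $\sigma$ and smooth maps $\hat T,\hat D$. In the table, $I$ is a cell and $J\in\cJ\setminus\cD_q$.
$$
\begin{array}{l|cccc}
&\sigma&\hat T_I&\hat D_J&\hat D_I\\\hline
\text{Scheme M}&h^{\theta/2}&\cS_\sigma T_I&\cS_\sigma D_J&\cS_\sigma O_I\\
\text{Scheme T}&\Delta_q^{1/2}&T_I&D_J&0
\end{array}
$$
In both cases $\sigma$ is within a constant factor of $h^{\theta/2}$. Hence
\begin{equation}\label{eq:lambda}
\lambda:=(q+1)h^{m/2}/\sigma\le C(l+1)h^{(m-\theta)/2}\le C.
\end{equation}
Recall that $\cS_\sigma\id=\id$. Lemmas \ref{lem:smooth} and \ref{lem:step} give
\begin{align}
&\|\partial^a(\hat T_I-\id)\|_p\le C\Delta_q^{1/2}\sigma^{1-|a|},\quad|\E\,\partial^a(\hat T_I-\id)|\le C\Delta_q\sigma^{1-|a|}&&(I\in\cD_q,\ |a|\ge1),\label{eq:That}\\
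&\|\partial^a\hat D_J\|_p\le C|J|^{(m+1)/2}\sigma^{-|a|}&&(J\in\cJ,\ |a|\ge0).\label{eq:Dhat}
\end{align}
For a real array $e=(e_J)_{J\in\cJ}$, define $Y(e)$ by $Y_0=x_0$ and, on each cell $I=[t,t')$,
\begin{equation}\label{eq:ref}
Y_{t'}=\hat T_I(Y_t)+\sum_{J\in\cJ:\,\sup J=t'}e_J\hat D_J(Y_{\inf J}).
\end{equation}
Put $\hat\Psi(e)=\cS_\sigma\varphi(Y_k(e))\prod_{j=1}^k\cS_\sigma g_j(Y_j(e))$.

A finite family of random arrays is \emph{admissible} if the following hold. The family is independent of $W$, and its restrictions to different blocks are independent. Each member satisfies $\E[e_J]=0$ for all $J$, and
$$
\sum_{J\in\cD_j,\,J\subseteq B}|e_J|\le2h/\Delta_j\qquad\text{for every block $B$ and }l\le j\le q.
$$
Summing over $j$, and using $m\ge1$, we obtain
\begin{equation}\label{eq:mass}
\sum_{J\subseteq B}|e_J|\,|J|^{(m+1)/2}/\sigma\le2\eta,\qquad\eta:=\sqrt h\,\lambda\le C.
\end{equation}

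\begin{lem}\label{lem:weights}
Let $e^1,\dots,e^n$ be an admissible family with $n\le2K$. For $v\in[0,1]^n$ put $e(v)=\sum_iv_ie^i$.
\begin{enumerate}
\item For $|b|\ge1$, $\|\partial_v^b\hat\Psi(e(v))\|_2\le C\lambda^{|b|}$.
\item The random map $\mathcal{G}$ that carries \eqref{eq:ref} across one block, with $e=e(v)$, satisfies $\|\mathcal{G}(x)-\mathcal{G}(x')\|_2\le(1+Ch)|x-x'|$.
\end{enumerate}
\end{lem}

\begin{proof}
Work in the variable $y=x/\sigma$, and let $\cH(y,v)=\mathcal{G}(\sigma y)/\sigma$.

\emph{Within a block.} Condition on the arrays and take $u=\eta v$ as the parameter. We apply Lemma \ref{lem:chain} with $t=\Delta_q$. The cell $I$ supplies $G=\hat T_I(\sigma y)/\sigma-y$, and the interval $J$ supplies
$$
R=\sum_iu_i\,\eta^{-1}e_J^i\,\hat D_J(\sigma y)/\sigma.
$$
The hypotheses hold by \eqref{eq:That}, \eqref{eq:Dhat} and \eqref{eq:mass}. Hence
\begin{equation}\label{eq:H}
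\|\partial_y^a\partial_v^b\cH\|_p\le C\eta^{|b|}\qquad(|b|\ge1).
\end{equation}
The same lemma with $R=0$ gives, for $|a|\ge1$,
\begin{equation}\label{eq:H0}
\|\partial_y^a(\cH(y,0)-y)\|_p\le C\sqrt h,\qquad|\E\,\partial_y^a(\cH(y,0)-y)|\le Ch.
\end{equation}
At $v=0$, the derivative $\partial_y^a\partial_{v_i}\cH$ is a linear form in $e^i$ whose coefficients are integrable and depend only on $W$. Since $e^i$ is centred and independent of $W$,
\begin{equation}\label{eq:centred}
\E\,\partial_y^a\partial_{v_i}\cH(y,0)=0.
\end{equation}

\emph{Across blocks.} Now take $u=\lambda v$ and $G(y,u)=\cH(y,u/\lambda)-y$, and average over the arrays as well. We claim that each derivative $\partial_y^a\partial_u^bG$ of positive order has norm at most $C\sqrt h$ and mean at most $Ch$.
\begin{itemize}
\item If $|b|\ge2$, \eqref{eq:H} bounds the norm by $C(\eta/\lambda)^{|b|}\le Ch$.
\item If $|b|=1$, \eqref{eq:H} bounds the norm by $C\sqrt h$. The derivative differs from its value at $u=0$ by at most $C\eta^2/\lambda\le Ch$, and that value is centred by \eqref{eq:centred}.
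\item If $b=0$, expand to second order at $v=0$. The constant term is covered by \eqref{eq:H0}. The linear term is centred and has norm at most $C\eta\le C\sqrt h$. The remainder has norm at most $C\eta^2\le Ch$.
\end{itemize}
This proves the claim. Part 2 follows from the case $|a|=1$, $b=0$ on expanding the square.

The maps $G$ of different blocks are independent. So Lemma \ref{lem:chain} applies again, with $t=h$, $R=0$ and at most $k/h$ steps. It gives $\|\partial_v^bY_j\|_p\le C\sigma\lambda^{|b|}$ at the integer times $j\le k$. The $a$th derivatives of $\cS_\sigma\varphi$ and $\cS_\sigma g_j$ are at most $C\sigma^{-|a|}$, so Part 1 follows from the chain rule.
\end{proof}

We next compare \eqref{eq:ref} with the paths that are actually simulated. These have the form $\tilde Y_0=x_0$ and, on each cell $I=[t,t')$,
\begin{equation}\label{eq:actual}
\tilde Y_{t'}=(T_I+u_ID_I+u_I'D'_I)(\tilde Y_t)+\sum_{J\in\cJ\setminus\cD_q:\,\sup J=t'}e_JD_J(\tilde Y_{\inf J}).
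\end{equation}

\begin{lem}\label{lem:compare}
Let $e$ be admissible. Let $u_I,u_I'\ge0$ satisfy $\sum_{I\subseteq B}(u_I+u_I')\le h/\Delta_q$ on every block $B$. Suppose that $(e,u,u')$ is independent of $W$ and has independent restrictions to different blocks. For Scheme M suppose that $e_I=u_I-u_I'$ on cells, and for Scheme T suppose that $u'=0$. Then
$$
\Big\|\varphi(\tilde Y_k)\prod_{j=1}^kg_j(\tilde Y_j)-\hat\Psi(e)\Big\|_2\le Ch^{\zeta/2}.
$$
\end{lem}

\begin{proof}
Start both recursions from the same point at the left end of a block, and condition on $(e,u,u')$. Then $\tilde Y$ satisfies \eqref{eq:ref} up to residuals. Each residual is a random function evaluated at a point that is independent of it. We bound in $\mathbb{L}_2$ the sum of the residuals up to any time in the block, using Lemmas \ref{lem:smooth} and \ref{lem:step}.

For Scheme T the residuals are $u_ID_I$. They contribute at most $C(h/\Delta_q)\Delta_q^{(r+2)/2}=Ch\sigma^r$.

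For Scheme M there are four kinds.
\begin{itemize}
\item The terms $(\beta-\cS_\sigma\beta)(\tilde Y_t)Z_I$ are martingale differences and contribute at most $Ch^{1/2}\sigma^{r+1}$.
\item The rest of $T_I-\hat T_I$ contributes at most $Ch\sigma^r$.
\item The terms $e_J(D_J-\hat D_J)$, $J\notin\cD_q$, contribute at most $C(q+1)h\sigma^r$.
\item On cells, $u_I(D_I-O_I)+u_I'(D_I'+O_I)+e_I(O_I-\cS_\sigma O_I)$ contributes at most $Ch(\Delta_q^{1/2}+\sigma^r)$, where $\Delta_q\le h^{r+2}$.
\end{itemize}
By \eqref{eq:par}, the total is at most $Ch^{1+\zeta/2}$ for both schemes.

Let $z_t=\|\tilde Y_t-Y_t\|_2$. Use \eqref{eq:That} and \eqref{eq:Dhat} with $|a|=1$, the mean value theorem and the argument of Lemma \ref{lem:chain}. Summing over grid times in the block,
$$
z_{t'}^2\le Ch^{2+\zeta}+C\sum_{t<t'}\Big(\Delta_q+\sum_{J:\,\inf J=t}|e_J|\,|J|^{(m+1)/2}/\sigma\Big)z_t^2.
$$
By \eqref{eq:mass} and Gronwall's inequality, the two block maps differ by at most $Ch^{1+\zeta/2}$ in $\mathbb{L}_2$, uniformly in the starting point.

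Now run both recursions from $x_0$ and remove the conditioning. The block maps are independent of the earlier blocks. By Part 2 of Lemma \ref{lem:weights}, each block multiplies the $\mathbb{L}_2$ distance by at most $1+Ch$ and adds at most $Ch^{1+\zeta/2}$. There are $k/h$ blocks, so $\|\tilde Y_j-Y_j\|_2\le Ch^{\zeta/2}$ for $j\le k$. To conclude, $\varphi$ and the $g_j$ are bounded and Lipschitz, and $\cS_\sigma$ changes them by at most $C\sigma^r\le Ch^{\zeta/2}$.
\end{proof}

\begin{lem}\label{lem:levels}
For both schemes, $\E[\Xi_l^2]\le C\Delta_l^\zeta$ and $\sum_{l\ge0}\E[\Xi_l]=\gamma_k(\varphi)$.
\end{lem}

\begin{proof}
The variable $\Xi_0$ is bounded, and \eqref{eq:xi} has at most $r+3$ terms. For the first claim it is thus enough to bound $\Xi^{\mathrm{lev}}_{l,q}$ and $\Xi^{\mathrm{dep}}_{l,q}$ by $Ch^{\zeta/2}$ in $\mathbb{L}_2$.

\emph{Step 1: cancellation.} Let $(e^{i,+},e^{i,-})_{i\le K}$ be an admissible family, and put $e^i=\frac12(e^{i,+}+e^{i,-})$. We claim that
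\begin{equation}\label{eq:key}
\Big\|\sB\hat\Psi(e^1,\dots,e^K)-2^{-K}\sum_s\sB\hat\Psi(e^{1,s_1},\dots,e^{K,s_K})\Big\|_2\le C\lambda^{K+1}\le Ch^{\zeta/2}.
\end{equation}
The variable on the left is a fixed linear combination of values of $v\mapsto\hat\Psi(e(v))$ at fixed points of $[0,1]^{2K}$. By \eqref{eq:cancel}, this combination annihilates the Taylor polynomial of degree $K$ at $v=0$. The integral remainder has norm at most $C\lambda^{K+1}$ by Lemma \ref{lem:weights}. The last inequality follows from \eqref{eq:lambda} and \eqref{eq:par}.

\emph{Step 2: the simulated paths.} Let $\nu$ be an average of rules of level $l$. Define $e(\nu)_J=\nu(J)/|J|-1$ for $J\in\cJ\setminus\cD_q$, and $e(\nu)_I=0$ on cells. The map $\nu\mapsto e(\nu)$ is affine. We have $\E[\nu(J)]=|J|$ for every $J$ and $\nu(B)=h$ on every block. Since our rules and coins are independent across blocks, the arrays built from them are admissible.

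Intervals longer than a block have $\nu(J)=|J|$, so they add no correction in Algorithm \ref{alg:flow}. Unrolling that algorithm shows that $X^{\nu,q}$ is given by \eqref{eq:actual} with $e=e(\nu)$ and $u=u'=0$. Lemma \ref{lem:compare} gives
\begin{equation}\label{eq:close}
\|\Psi^q(\nu)-\hat\Psi(e(\nu))\|_2\le Ch^{\zeta/2}.
\end{equation}
The same holds for Lebesgue measure, with $e=0$. At depth $q+1$ the only change is that the map on a cell $I$ becomes
$$
T_{I^+}\circ T_{I^-}+\Big(\frac{\nu(I)}{|I|}-1\Big)D_I=T_I+\frac{\nu(I)}{|I|}D_I.
$$

\emph{Step 3: raising the level.} Apply \eqref{eq:close} to each term of $\Xi^{\mathrm{lev}}_{l,q}$, and then apply \eqref{eq:key} with $e^{i,\pm}=e(\nu_i^\pm)$.

\emph{Step 4: raising the depth, Scheme T.} Lemma \ref{lem:compare} with $u_I=\nu(I)/|I|$ shows that \eqref{eq:close} also holds with $\Psi^{q+1}$ in place of $\Psi^q$. Hence $\|\Psi^{q+1}(\nu)-\Psi^q(\nu)\|_2\le Ch^{\zeta/2}$ for each average $\nu$ that occurs in $\Xi^{\mathrm{dep}}_{l,q}$.

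\emph{Step 5: raising the depth, Scheme M.} Exchanging the half increments of a cell $I$ replaces $D_I$ by $D_I'$ and changes no other map in \eqref{eq:actual}. Introduce independent fair signs $\varepsilon_I$ on the cells, and first make the exchange wherever $\varepsilon_I=-1$. This does not change the law of $\Xi^{\mathrm{dep}}_{l,q}$. Put $w_I^i=\nu_i(I)/|I|$. Let $e^{i,\pm}$ equal $e(\nu_i)$ off the cells and $\pm\varepsilon_Iw_I^i$ on the cells. This family is admissible, and $\frac12(e^{i,+}+e^{i,-})=e(\nu_i)$.

Let $\Omega_0$ be the event that no cell in $[0,k)$ contains atoms of two different rules. Then
$$\PP(\Omega_0^c)\le K^2\,\frac kh\,\frac{\Delta_q}h\le Ch^r.$$
On $\Omega_0$, the path of depth $q+1$ indexed by the signs $s$ and the set $A$ is \eqref{eq:actual} with
$$
e=\frac1{|A|}\sum_{i\in A}e^{i,s_i},\qquad u_I=\frac1{|A|}\sum_{i\in A}w^i_I\,\mathbb{I}_{\{s_i\varepsilon_I=1\}},\qquad u'_I=\frac1{|A|}\sum_{i\in A}w^i_I\,\mathbb{I}_{\{s_i\varepsilon_I=-1\}}.
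$$
Let $\tilde\Xi$ be the variable obtained from $\Xi^{\mathrm{dep}}_{l,q}$ by using these paths on the whole probability space. Lemma \ref{lem:compare}, \eqref{eq:close} and \eqref{eq:key} give $\|\tilde\Xi\|_2\le Ch^{\zeta/2}$. The variables $\tilde\Xi$ and $\Xi^{\mathrm{dep}}_{l,q}$ are bounded and agree on $\Omega_0$. So they differ in $\mathbb{L}_2$ by at most $Ch^{r/2}\le Ch^{\zeta/2}$.

\emph{Step 6: the limit.} Take $q=q_l$. By \eqref{eq:close} and Lemma \ref{lem:weights} with $|b|=1$,
$$\|\Psi^q(\nu)-\Psi^q(\mathrm{Leb})\|_2\le C(h^{\zeta/2}+\lambda),$$
which tends to zero as $l\to\infty$. Since $\sB1=1$, Part 3 of Lemma \ref{lem:step} gives $\mu(l,q_l)\to\gamma_k(\varphi)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We hide a parameter $\vartheta$ in the drift, under noise that is independent from one small square to the next. A planar Brownian path averages over so many squares that the signal resolves $\vartheta$ more finely than $n$ evaluations can. The test function oscillates at that finer scale.

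\emph{A random problem.} For large $n$ put
$$
\Lambda=\log n,\qquad\delta=n^{-1/2}\Lambda^{-3/2},\qquad\omega=n^{1/2}\Lambda,\qquad A_1=c_0\delta^r/\Lambda,\qquad A_2=(kA_1/\omega)^r.
$$
Let $\vartheta$ and $\xi_c$, $c\in\mathbb{Z}^2$, be independent standard Gaussian variables, independent of $W$ and of the seed. Let $s_c=\vartheta+\xi_c$, and let $\bar s_c$ be the nearest point to $s_c$ in $[-\Lambda,\Lambda]$. Take $\psi$ as in Section \ref{sec:model}, but on $\R^2$.

Let $g_j\equiv1$ and $\beta=\mathrm{diag}(1,1,0,\dots,0)$. Let all components of $\alpha$ vanish except the third, and set
$$
\alpha_3(x)=A_1\sum_c\bar s_c\,\psi\big((x_1,x_2)/\delta-c\big),\qquad\varphi(x)=A_2\cos\Big(\frac{\omega x_3}{kA_1}\Big).
$$
Near any point, at most four terms of the sum are nonzero. So, for a small constant $c_0>0$, every realization belongs to $\mathcal{M}_{r,k}$. Note that $A_2$ is a constant multiple of $n^{-r(r+1)/2}\Lambda^{-r(3r+4)/2}$.

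\emph{The filter is correlated with $\cos(\omega\vartheta)$.} Let $B$ denote the first two coordinates of $W$, and put
$$\ell_c=\frac1k\int_0^k\psi(B_t/\delta-c)\,dt.$$
Then $\ell_c\ge0$ and $\sum_c\ell_c=1$. Moreover, $\pi_k(\varphi)$ is the expectation over $B$ of $A_2\cos(\omega\sum_c\bar s_c\ell_c)$.

We have $\sum_c\psi(z-c)\psi(z'-c)\le\mathbb{I}_{\{|z-z'|_\infty\le2\}}$. Therefore
$$
\E\sum_c\ell_c^2\le\frac1{k^2}\int_0^k\!\!\int_0^k\min\Big\{1,\frac{C\delta^2}{|t-t'|}\Big\}\,dt\,dt'\le C\delta^2\Lambda=\frac{C}{\omega^2}.
$$
Given $B$, the sum $\sum_c\xi_c\ell_c$ is centred Gaussian with variance $\sum_c\ell_c^2$ and is independent of $\vartheta$. By Jensen's inequality,
$$
\E\Big[\cos\Big(\omega\sum_cs_c\ell_c\Big)\cos(\omega\vartheta)\Big]=\E[\cos^2(\omega\vartheta)]\;\E\big[e^{-\omega^2\sum_c\ell_c^2/2}\big]\ge\tfrac12e^{-C/2}.
$$
Replacing $s_c$ by $\bar s_c$ changes the left side by at most $\omega\,\E|s_0-\bar s_0|\le C\omega e^{-\Lambda^2/4}$, which tends to zero. Hence there is a $c_1>0$ such that $\E[\pi_k(\varphi)\cos(\omega\vartheta)]\ge c_1A_2$ for $n\ge n_0$. Running the method on the random problem, we get
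\begin{equation}\label{eq:corr}
\E[\mathsf{Z}\cos(\omega\vartheta)]\ge c_1A_2-\mathsf{b}.
\end{equation}

\emph{Short runs are almost uncorrelated with it.} Only $\alpha$ is random, and one evaluation of $\alpha$ or its derivatives depends on at most four of the $s_c$. Follow the method until it stops or has made $n$ evaluations, and reveal each $s_c$ when it is first needed. Then reveal further ones, in a fixed order, until exactly $4n$ are known.

Each new index is determined by the seed and the values already revealed. Given $\vartheta$ and the seed, the revealed values are therefore independent $\mathcal{N}(\vartheta,1)$ variables. Let $\mathcal{F}$ be generated by the seed and these values. Conditionally on $\mathcal{F}$, $\vartheta$ is Gaussian with variance $1/(4n+1)$, so
$$
\big|\E[\cos(\omega\vartheta)\mid\mathcal{F}]\big|\le e^{-\omega^2/(8n+2)}\le e^{-\Lambda^2/10}.
$$
The variable $\mathsf{Z}\,\mathbb{I}_{\{\mathsf{Q}\le n\}}$ is $\mathcal{F}$-measurable. Splitting according to whether $\mathsf{Q}\le n$, and using Cauchy--Schwarz, gives
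$$
\E[\mathsf{Z}\cos(\omega\vartheta)]\le\sqrt{\mathsf{V}}\,e^{-\Lambda^2/10}+\sqrt{\mathsf{V}\mathsf{p}_n}.
$$
Together with \eqref{eq:corr}, this proves the theorem. \qed

\end{document}
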